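# The Exact Price of the Noise Process in Finite-Context Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact denoisers, the area under the generalized extrinsic information transfer (GEXIT) curve of a diffusion model equals the data entropy for every memoryless noise process. With limited denoisers, the area depends on the noise. We determine exactly how large this dependence can be when the limitation is context, meaning that each prediction reads one patch of tokens from a prescribed family. For any two patch families, the worst-case cost of changing the noise is the value of an explicit network-flow program. The same value is optimal for every ordered pair among bitwise masked, uniform, and Gaussian noise, and for two Gaussian embeddings. It has a closed form for cubic windows, vanishes with growing context exactly on hyperfinite graphs, and approaches the whole token on expanders. We also solve the noise design problem for sequences: at equal context length, left-to-right masking is optimal among all memoryless noises and schedules, for every source. Masking has this property if and only if the patch family is acyclic, and it fails for image patches. No computational assumption is used.

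## 1 Introduction

An autoregressive (AR) model charges each token for the uncertainty that remains once its predecessors are known. A diffusion model charges the tokens gradually as noise is removed. Aharoni and Pfister [1] showed that both procedures account for the same total. For every memoryless degraded noise path, the integral of the local GEXIT derivatives is the entropy, or the cross-entropy if the denoisers come from a mismatched joint law.

Trained models do not share this invariance. In [1], masked noise gives the best likelihood on text and Gaussian noise gives the best likelihood on images. The authors attribute the gaps to finite capacity and propose optimizing the channel and the schedule. Their identity cannot guide this optimization, since it assigns the same value to every choice. One basic capacity limit is the context available to a prediction, as in sliding-window transformers, patch-based image models, and graph networks. This leads to the question studied here.

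> How much can the noise process matter when denoisers have limited context, and which noise process is best?

We begin by applying the conservation law to every subset of tokens. Let $A_W(i,S)$ be the area of token $i$ under noise $W$ when its denoiser reads only the set $S$. Then

$$\sum_{i\in S}A_W(i,S)=H(X_S).$$

The noise therefore decides how the entropy of a patch is divided among its tokens. When patches overlap, each token can use a different patch, and the division affects the total.

These identities, together with data processing, bound the gap between any two noises by a linear program. Our main result is that the bound is exact. The extremal source is a linear network code, in which a small amount of randomness supplies high entropy to many patches at once. A good noise reveals the digits in the order in which the code generates them. A bad noise first reveals hashes that look independent inside every patch. Finally, the tokens can be written in bits so that either of two standard noises plays either role.

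The paper makes four contributions:

- **An exact finite-context conservation law.** We identify the optimal constant relating the areas of any two noises on any two patch families.
- **Its geometry.** We evaluate the constant for cubic windows and characterize the graphs on which larger contexts restore invariance.
- **The range of areas for a given source.** On acyclic patch families, both ends of the range are explicit, and the encoding of tokens can send either of two standard noises to either end.
- **Optimal noise.** Masking with a suitable schedule is optimal for all sources exactly when the patch family is acyclic.

## 2 Background: GEXIT on Patches

### 2.1 Notation

A source is a random vector $X=(X_1,\dots,X_n)$ over a finite alphabet of size $q$. We write $X_S=(X_i)_{i\in S}$ and $X_{-i}=X_{[n]\setminus\{i\}}$. For a real vector $c$, we write $c(S)=\sum_{i\in S}c_i$. Logarithms are natural. Our bounds are measured in units of

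$$J(X)=\max_i I(X_i;X_{-i})\le\log q .$$

The source $X^{(m)}$ stacks $m$ independent copies of $X$, so it has $n$ tokens over an alphabet of size $q^m$. A *spelling* of $X$ replaces each $X_i$ by a bit string $Z_i$ that is generated from $X_i$ with independent randomness and determines $X_i$. Spelling preserves $J$.

### 2.2 Finite-Context Areas

**Definition 2.1 (Noise process).** A noise process $W$ gives each token $i$ a family of channels $W_{i,t}$, $t\in[0,1]$, that is degraded as $t$ increases. The channels act independently across tokens and have outputs $Y_i(t)$. The output $Y_i(0)$ determines $X_i$, and $Y_i(1)$ is independent of $X_i$. We assume Convention (C1) of Appendix A.

The definition includes nonuniform schedules. In particular, an AR order is the masking process that reveals the tokens during disjoint time intervals. Two further classes appear in our results, both with a uniform schedule.

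- A *Gaussian embedding noise* is $Y_i=f(X_i)+\rho^{-1/2}G_i$, where $f$ is injective, $G_i$ is standard Gaussian, and $\rho=(1-t)/t$. We allow each token to carry its position as a label. This multiplies $q$ by $n$ and changes no entropy.
- The three *standard bit noises* act independently on the bits of a token. They erase with probability $t$ (masked), flip with probability $t/2$ (uniform), or add Gaussian noise at signal-to-noise ratio (SNR) $\rho$ (Gaussian).

For $i\in S$, define

$$g_i(t,S)=\frac{\partial}{\partial t_i}H\big(X_i\mid (Y_j(t_j))_{j\in S}\big)\Big|_{t_1=\dots=t_n=t},\qquad A_W(i,S)=\int_0^1g_i(t,S)\,dt .$$

**Lemma 2.2 (Patch conservation, adapted from [2]).** If $i\in S\subseteq S'$, then $0\le g_i(t,S')\le g_i(t,S)$. For every $s\in[0,1]$,

$$\sum_{i\in S}\int_s^1g_i(t,S)\,dt=I\big(X_S;Y_S(s)\big).\tag{1}$$

The proof is in Appendix A.1.

**Definition 2.3 (Finite-context area).** A *patch family* $\mathcal F$ is a collection of subsets of $[n]$ that contains all singletons and is closed under taking subsets. Its area is

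$$A_W(\mathcal F)=\sum_{i=1}^n\int_0^1\min_{i\in F\in\mathcal F}g_i(t,F)\,dt .$$

Thus each token uses its best patch at each noise level. This is the smallest mismatched GEXIT area of [1] attainable by extrinsic denoisers with these contexts, whether or not they are consistent with a joint law. To see this, let $p$ be the law of $X_i$ given $Y_{F\setminus\{i\}}$, and let $\hat p$ be a positive prediction computed from the same observations. After tilting by the channel, the cross-entropy is

$$H(X_i\mid Y_F)+\mathbb E\big[\mathrm{KL}(p\|\hat p)-\mathrm{KL}(pW_{i,t_i}\|\hat pW_{i,t_i})\big].$$

The bracket is nondecreasing in $t_i$ by data processing. The mismatched derivative is therefore at least $g_i(t,F)$, and it equals $g_i(t,F)$ for the true prior $p$.

## 3 Changing the Noise

This section gives the exact cost of a change of noise and then evaluates it for common context patterns.

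### 3.1 The Finite-Context Formula

Let $\mathcal N$ and $\mathcal F$ be patch families. Introduce nonnegative variables $a_i$, $c_i$, and $w_{i,N}$ for $i\in N\in\mathcal N$, and put

$$\operatorname{cut}(S)=\sum_{i\in S}\Big(a_i+\sum_{N\not\subseteq S}w_{i,N}\Big).$$

Define $\kappa(\mathcal N,\mathcal F)$ as the maximum of $\sum_i(c_i-a_i)$ subject to

$$a_i+\sum_Nw_{i,N}\le1\quad(i\in[n]),\qquad c(F)\le\operatorname{cut}(S)\quad(F\in\mathcal F,\ F\subseteq S\subseteq[n]).\tag{2}$$

This is a flow problem. Token $i$ creates $a_i$ units and can import $w_{i,N}$ units from the patch $N$. Each patch of $\mathcal F$, considered separately, must be able to draw $c_i$ units at each of its tokens. By the max-flow min-cut theorem, one flow for each maximal patch expresses the cut constraints. Hence $\kappa$ is computable in time polynomial in $n$ and the number of maximal patches.

**Theorem 3.1 (Finite-context conservation law).** For every source and all noise processes $W,W'$,

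$$A_{W'}(\mathcal F)\le A_W(\mathcal N)+\kappa(\mathcal N,\mathcal F)\,J(X).\tag{3}$$

The constant is optimal for every pair of patch families. More precisely, let $0<\kappa'<\kappa(\mathcal N,\mathcal F)$.

(a) There are a source and two Gaussian embedding noises with $A_{W'}(\mathcal F)-A_W(\mathcal N)>\kappa'\log q$.

(b) For each ordered pair $(W,W')$ of distinct standard bit noises, there is a source with $A_{W'}(\mathcal F)-A_W(\mathcal N)>\kappa'J(X)$.

Inequality (3) is proved in Appendix A.2, and optimality in Appendices A.3–A.5. Taking $\mathcal N=\mathcal F$ gives the largest effect that the noise can have on a fixed context pattern. Part (b) shows that this worst case is the same for all six ordered pairs of standard noises. It remains true if every bit chooses its own patch of tokens.

The same construction shows that the patch identities are the only linear conservation laws among these areas.

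**Proposition 3.2 (Completeness).** Fix distinct standard bit noises $W,W'$. Real coefficients $\alpha_{i,S}$ satisfy

$$\sum_{S}\sum_{i\in S}\alpha_{i,S}A_W(i,S)=\sum_{S}\sum_{i\in S}\alpha_{i,S}A_{W'}(i,S)$$

for all sources if and only if $\alpha_{i,S}$ does not depend on $i\in S$. The conserved quantity is then a linear combination of the entropies $H(X_S)$.

### 3.2 Special cases

**Cubic windows.** Index the tokens by the grid $[M]^d$. Let $\mathcal W_\ell$ consist of the subsets of boxes of side $\ell$.

**Proposition 3.3.** For $L\ge\ell\ge1$,

$$\lim_{M\to\infty}\frac{\kappa(\mathcal W_\ell,\mathcal W_L)}{n}=1-\Big(1-\frac{\ell-1}{L}\Big)^d .$$

For sequences, the cost is exactly $(\ell-1)/L$ per token, in units of $J$. At equal context, a change of noise can cost almost the whole token. A window of length $L\ge(\ell-1)/\varepsilon$ is necessary and sufficient to guarantee a loss of at most $\varepsilon J$ per token.

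**Graph neighborhoods.** Consider partitions of $[n]$ into members of $\mathcal F$. Let $\operatorname{split}(\mathcal N,\mathcal F)$ be the least possible number of maximal patches of $\mathcal N$ that meet more than one part.

**Proposition 3.4.** Suppose each patch of $\mathcal N$ has at most $s$ tokens, and each token lies in at most $D$ maximal patches of $\mathcal N$. Then

$$\frac{\operatorname{split}(\mathcal N,\mathcal F)}{2D}\le\kappa(\mathcal N,\mathcal F)\le s\operatorname{split}(\mathcal N,\mathcal F).$$

On a graph, let $\mathcal B_r$ consist of the subsets of balls of radius $r$. A family of bounded-degree graphs is *hyperfinite* [3] if, for every $\varepsilon>0$, deleting at most $\varepsilon n$ edges cuts each graph into components of size bounded in terms of $\varepsilon$.

**Corollary 3.5.** Fix $r\ge1$ and a family of bounded-degree graphs. Then $\kappa(\mathcal B_r,\mathcal B_R)/n\to0$ uniformly as $R\to\infty$ if and only if the family is hyperfinite.

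**Expanding attention patterns.** At the other extreme, a much larger context can be of almost no help.

**Proposition 3.6.** Suppose there are patches $N_i\in\mathcal N$ with $i\in N_i$ such that $|\bigcup_{i\in F}N_i|\ge\Lambda|F|$ for all $F\in\mathcal F$, where $\Lambda\ge1$. Then $\kappa(\mathcal N,\mathcal F)\ge(1-2/\Lambda)n$.

For every $\Lambda$, bounded-degree expanders satisfy this hypothesis with $\mathcal F$ equal to all sets of size at most $\delta n$, for some $\delta>0$. Constant context under one noise can therefore beat linear context under another by almost $\log q$ per token. Propositions 3.2–3.6 and Corollary 3.5 are proved in Appendix A.7.

## 4 Choosing the Noise

We now fix the source and the patch family and vary the noise.

### 4.1 The Range of Areas

Define the maximum-entropy bound and the fractional Shearer bound by

$$H^-=\max\{H(X'):X'_F\sim X_F\text{ for all }F\in\mathcal F\},$$

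$$H^+=\min\Big\{\sum_{F\in\mathcal F}\lambda_FH(X_F):\ \lambda\ge0,\ \sum_{F\ni i}\lambda_F\ge1\text{ for all }i\Big\}.$$

Call $\mathcal F$ *acyclic* if the tokens can be numbered so that each $i$ lies in a unique maximal member $E_i$ of $\{F\in\mathcal F:F\subseteq[i]\}$. This is the usual notion of an acyclic hypergraph [4].

**Theorem 4.1 (Range of areas).** Let $X$ be any source.

(a) Every noise process satisfies $H^-\le A_W(\mathcal F)\le H^+$.

(b) There are Gaussian embedding noises for $X^{(m)}$ with $A_W(\mathcal F)/m\to H^+$.

(c) If $\mathcal F$ is acyclic, then $H^-=\sum_iH(X_i\mid X_{E_i\setminus\{i\}})$, and the AR order $1,\dots,n$ attains this area.

(d) If $\mathcal F$ is acyclic and $W,W'$ are distinct standard bit noises, then $X^{(m)}$ has spellings $Z$ for which

$$\frac{A_W(\mathcal F)-H(Z)}m\to H^--H(X),\qquad\frac{A_{W'}(\mathcal F)-H(Z)}m\to H^+-H(X).$$

In part (d), one noise is asymptotically the best possible and the other is the worst possible. A different spelling of the same data exchanges their roles.

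### 4.2 When Masking Is Optimal

**Theorem 4.2 (Optimality of masking).** A patch family is acyclic if and only if, for every source, some masking schedule minimizes $A_W(\mathcal F)$ over all noise processes. If $\mathcal F$ is not acyclic, there is a source for which Gaussian embedding noises approach $H(X)$, while every masking schedule has area at least $H(X)+\log2$.

Both theorems are proved in Appendix A.6.

**Sequences.** Sliding windows are acyclic. Hence no memoryless noise, embedding, or nonuniform schedule improves on left-to-right prediction at the same context length.

For a stationary process with entropy rate $h$, put $h_k=H(X_k\mid X_1,\dots,X_{k-1})$. Covering $[n]$ by consecutive blocks in Theorem 4.1(a) gives, for every noise,

$$h_\ell\le\frac{A_W(\mathcal W_\ell)}n\le\frac1\ell\sum_{k=1}^\ell h_k+o_n(1).$$

If $h_k-h\sim Ck^{-\beta}$ with $0<\beta<1$, the excess area per token is asymptotically between $C\ell^{-\beta}$ and $C\ell^{-\beta}/(1-\beta)$. All noise processes then have the same context-scaling exponent.

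**Images.** Square patches of side $\ell\ge2$ behave differently. Put $u=(\ell-1,\ell-1)$ and $v=(\ell-1,1-\ell)$, and tile the plane by quadruples $\{z,z+u,z+v,z+u+v\}$. Within a quadruple, the pairs that fit in a patch form a four-cycle. Give each such pair an independent shared bit.

This is the source in the proof of Theorem 4.2, repeated independently. Away from the boundary, Gaussian diffusion approaches its entropy of $1$ bit per pixel. Every masking schedule, including every AR order, pays at least $5/4$ bits per pixel.

## 5 Limitations

Our model limits which tokens a denoiser reads and allows arbitrary computation inside a patch. It does not describe limits on depth, parameters, or training data, and it does not predict the numerical gaps reported in [1]. Patches may depend on the noise level but not on the observed values.

The extremal sources use large alphabets or long spellings. Theorem 3.1(b) concerns noise acting on bits, and its normalization is $J$, which is much smaller than the length of a spelled token. For a fixed small alphabet, or for masking whole tokens at a uniform rate, (3) holds but need not be sharp. We do not identify the best noise for a general source on a cyclic patch family.

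## 6 Related Work

GEXIT functions and their area theorem are due to Méasson, Montanari, Richardson, and Urbanke [2], and [1] develops the mismatched version for diffusion. Ghio et al. [5] compare Gaussian and AR denoising on spin glasses, and Chen and Wang [6] separate diffusion families by query complexity. Local denoisers have been studied through conditional mutual information [7, 8], which gives sufficient conditions for accurate local denoising along a chosen path. To our knowledge, the exact cost of changing the noise under a context constraint has not been determined before.

Several ingredients are classical. The quantity $H^+$ appears in fractional entropy inequalities [9], and the formula for $H^-$ is the maximum-entropy property of decomposable models [10]. Our extremal source uses network coding with delays [11] and the polynomial argument of Koetter and Médard [12]. The hashing lemma is an entropy form of random binning [13]. The spelling uses the parity-and-repetition amplification familiar from Sahai and Vadhan [14], and Proposition 3.4 uses the rounding of Kleinberg and Tardos [15]. Corollary 3.5 is in the spirit of the Ornstein–Weiss example, where a local map increases entropy on a nonamenable group [16].

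## 7 Conclusion

Under a context constraint, the conservation law for diffusion becomes an inequality whose optimal constant is the value of a network-flow program. This constant is governed by the geometry of the contexts and is the same for every pair of standard bit noises. On sequences, left-to-right masking is optimal, and all noises share its power-law exponent when that exponent is below one. On cyclic patterns such as image patches, noise that reveals tokens partially can outperform every order of revealing them whole.

## A Deferred Proofs

**Smoothness convention (C1).** For every source, the function $H(X\mid Y_1(t_1),\dots,Y_n(t_n))$ is continuous on $[0,1]^n$. It is continuously differentiable whenever no $t_i$ belongs to a fixed finite exceptional set.

Masked, uniform, and Gaussian noise satisfy (C1), as does masking with continuous piecewise smooth schedules. The convention also applies to subvectors, by making the other tokens constant. Statements about derivatives are understood almost everywhere.

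### A.1 Proof of Lemma 2.2

Fix $s<s'$ and write $Y=Y_i(s)$ and $Y'=Y_i(s')$. Let $C$ be a context and $C'$ a degraded version of it, coupled so that $C'-C-X_i-Y-Y'$ is a Markov chain. Then

$$H(X_i\mid Y',C)-H(X_i\mid Y,C)=I(X_i;Y\mid Y',C),$$

and

$$0\le I(X_i;Y\mid Y',C)\le I(X_i,C;Y\mid Y',C')=I(X_i;Y\mid Y',C').\tag{4}$$

Dividing by $s'-s$ and taking a limit shows that a better context can only decrease the local derivative. This proves the first claim.

Next,

$$H(X_S\mid Y_S)=H(X_i\mid Y_S)+H(X_{S\setminus\{i\}}\mid X_i,Y_{S\setminus\{i\}}),$$

and the last term does not depend on $t_i$. Hence $\frac d{dt}H(X_S\mid Y_S(t))=\sum_{i\in S}g_i(t,S)$. Integration gives (1). ∎

### A.2 Proof of the upper bound in Theorem 3.1

Write $g$ and $g'$ for the integrands of $W$ and $W'$. Let $N_i(t)$ be the first minimizer of $g_i(t,\cdot)$ in a fixed ordering of the patches of $\mathcal N$ containing $i$. Set

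$$a_i=\int_0^1 g_i(t,N_i(t))\,dt,\qquad c_i=\int_0^1\min_{i\in F\in\mathcal F}g'_i(t,F)\,dt,$$

$$w_{i,N}=\int_{\{t:N_i(t)=N\}}\big[g_i(t,\{i\})-g_i(t,N)\big]dt .$$

By Lemma 2.2, these numbers are nonnegative, $a_i+\sum_Nw_{i,N}=H(X_i)$, and $c(F)\le H(X_F)$ for $F\in\mathcal F$.

If $N_i(t)\subseteq S$, then $g_i(t,S)\le g_i(t,N_i(t))$. Otherwise we use $g_i(t,S)\le g_i(t,\{i\})$. Summing and integrating gives $H(X_S)\le\operatorname{cut}(S)$.

Put $e_i=H(X_i\mid X_{-i})$. Comparing each context with the clean context $X_{-i}$ in (4) gives $a_i\ge e_i$ and $c_i\ge e_i$. For $F\in\mathcal F$ and $S\supseteq F$, the chain rule gives

$$c(F)-e(F)\le H(X_F)-e(F)\le H(X_S)-e(S)\le\operatorname{cut}(S)-e(S).$$

Moreover,

$$a_i-e_i+\sum_Nw_{i,N}=I(X_i;X_{-i})\le J(X).$$

Thus $(a-e,\,c-e,\,w)/J(X)$ is feasible for (2), which proves (3). If $J(X)=0$, the tokens are independent and both areas equal $H(X)$. ∎

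### A.3 Programming the noise

A *program* is a list of functions $\varphi_{i,1},\dots,\varphi_{i,K}$ for each token $i$, jointly injective on its alphabet. We use the same symbols for their values at $X_i$.

A sequence of noises *follows* the program if there are times $1=t_0>\dots>t_K=0$, which may vary along the sequence, such that for all $i$ and $k$,

$$H\big(\varphi_{i,\le k}\mid Y_i(t_k)\big)\to0,\qquad I\big(X_i;Y_i(t_k)\mid\varphi_{i,\le k}\big)\to0 .\tag{5}$$

**Lemma A.1.** If a sequence of noises follows $\varphi$, then for $i\in N$,

$$\limsup\int_{t_k}^{t_{k-1}}g_i(t,N)\,dt\le H(\varphi_{i,k}\mid\varphi_{N,<k}).\tag{6}$$

For every patch family $\mathcal F$,

$$\liminf A_W(\mathcal F)\ge\sum_iH(\varphi_{i,1})-\sum_{F\in\mathcal F}\Big[\sum_{i\in F}H(\varphi_{i,1})-H(\varphi_{F,1})\Big].\tag{7}$$

*Proof.* In a conditional entropy of tokens, any observations $Y_j(t_{k_j})$ can be replaced by $\varphi_{j,\le k_j}$ with vanishing error. Indeed, compare both expressions with the entropy conditioned on both collections. Because the channels are memoryless, the two differences are bounded by sums of the two quantities in (5).

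For $t\le t_{k-1}$, the context $C=Y_{N\setminus\{i\}}(t_{k-1})$ is a degraded version of $Y_{N\setminus\{i\}}(t)$. By (4), the integral in (6) is at most

$$H(X_i\mid Y_i(t_{k-1}),C)-H(X_i\mid Y_i(t_k),C).$$

This converges to $H(\varphi_{i,k}\mid\varphi_{N,<k})$.

For (7), monotonicity gives

$$\min_{F\ni i}g_i(t,F)\ge g_i(t,\{i\})-\sum_{F\ni i}\big[g_i(t,\{i\})-g_i(t,F)\big].\tag{8}$$

Discard the nonnegative area on $[0,t_1]$, and integrate (8) over $[t_1,1]$. By (1),

$$A_W(\mathcal F)\ge\sum_iI(X_i;Y_i(t_1))-\sum_{F\in\mathcal F}\Big[\sum_{i\in F}I(X_i;Y_i(t_1))-I(X_F;Y_F(t_1))\Big].$$

Taking the limit proves (7). ∎

A spelling followed by a bit noise is itself a noise process for $X$. We have

$$H(Z_i\mid Y_S)=H(X_i\mid Y_S)+H(Z_i\mid X_i,Y_i),\tag{9}$$

and the last term does not depend on $S$. Every area of the token $Z_i$ therefore equals the corresponding area of $X_i$ plus $H(Z_i\mid X_i)$. These constants are the same for all noises, and they sum to $H(Z)-H(X)$.

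**Lemma A.2.** (a) Every program is followed by a sequence of Gaussian embedding noises.

(b) Let $\varphi,\varphi'$ be programs and $W,W'$ distinct standard bit noises. There is a single sequence of spellings under which $W$ follows $\varphi$ and $W'$ follows $\varphi'$.

*Proof.* (a) Embed the labelled token $(i,x)$ by concatenating a one-hot vector for $i$ with $K$ blocks. The $k$th block is $\nu^{-k}$ times a one-hot vector for $\varphi_{i,k}(x)$. At $\rho=\nu^{2k+1}$, blocks $1,\dots,k$ have SNR at least $\nu$, and later blocks have SNR at most $1/\nu$. Thus (5) holds as $\nu\to\infty$.

(b) *Threshold encodings.* Represent bits by signs. For a uniform sign $B$ and $j\in\{1,2\}$, let $\eta_j(t)$ be the mean square of its posterior mean given $j$ independent observations at level $t$.

For $\theta\in(0,1)$, the $(j,\theta)$-encoding of $B$ is defined as follows. Draw $\nu$ signs uniformly subject to having product $B$, and write each of them $j$ times. Repeat this independently $R=\lceil\theta^{-\nu}\rceil$ times.

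One repetition is a symmetric binary-input channel. Its posterior mean $\mu$ under the uniform prior is the product of the posterior means of the $\nu$ signs. Hence $\mathbb E[\mu\mid B]=B\eta_j^\nu$ and $\mathbb E[\mu^2\mid B]=\eta_j^\nu$.

- If $\eta_j(t)>\theta$, the sign of the sum of the $R$ posterior means recovers $B$ with error at most $1/(R\eta_j^\nu)\to0$, by Chebyshev's inequality.
- If $\eta_j(t)<\theta$, one repetition has capacity at most its $\chi^2$-information $\eta_j^\nu$. The whole encoding then has capacity at most $R\eta_j^\nu\to0$.

*Reversing the order.* Both $\eta_1$ and $\eta_2$ decrease continuously and strictly from $1$ to $0$. Write $\eta_2=\psi(\eta_1)$. For masked, uniform, and Gaussian noise, respectively,

$$\psi(\eta)=2\eta-\eta^2,\qquad\psi(\eta)=\frac{2\eta}{1+\eta},\qquad\psi(\eta)=2\eta-2\eta^2+6\eta^3+O(\eta^4).$$

The last formula follows because two observations double the SNR and

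$$\eta_1=\mathbb E\tanh(\rho+\sqrt\rho\,G)=\rho-\rho^2+\tfrac53\rho^3+O(\rho^4).$$

These three functions are distinct.

The assertion is symmetric in $(W,\varphi)$ and $(W',\varphi')$, so assume $\psi(\eta)<\psi'(\eta)$ at some point, where $\psi'$ denotes the function for $W'$. By continuity, there are intervals $I_1,I_2\subset(0,1)$ such that $\psi(\theta)<\theta'<\psi'(\theta)$ for all $\theta\in I_1$ and $\theta'\in I_2$. As noise is removed under $W$, the value $\eta_1$ crosses all of $I_1$ before $\eta_2$ reaches $I_2$. Under $W'$, the order is reversed.

Choose increasing thresholds $\theta_k\in I_1$ and $\theta'_k\in I_2$. Let $Z_i$ consist of independent $(1,\theta_k)$-encodings of the bits of every $\varphi_{i,k}$ and independent $(2,\theta'_k)$-encodings of the bits of every $\varphi'_{i,k}$. Taking times between consecutive thresholds gives (5) for both programs as $\nu\to\infty$. ∎

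Suppose now that each bit of $Z_i$ may choose its own patch of tokens. This can only lower the area, so the upper bounds from (6) persist. For (7), subtract from each bit's integrand its value when the context also contains $X_i$. The differences are nonnegative and decrease with the patch by (4), and they sum to $g_i$ by (9). Applying (8) to each difference gives the same lower bound.

### A.4 Hashes that are independent on patches

**Lemma A.3.** Suppose $c\ge0$ and $c(F)\le H(X_F)$ for all $F\in\mathcal F$. Then $X^{(m)}$ has a program for which the right side of (7) is at least $m\sum_ic_i-O(\sqrt m)$.

*Proof.* Let $M_i=\lfloor e^{mc_i}\rfloor$. Choose the $\varphi_{i,1}$ as independent uniformly random functions into $[M_i]$, and let $\varphi_{i,2}$ be the identity. For a fixed choice of functions, put

$$\delta_F=\sum_{i\in F}\log M_i-H(\varphi_{F,1})\ge0 .$$

Let $P$ be the law of $X^{(m)}$ and its marginals. For a fixed $x$ and an independent sample $X'\sim P$,

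$$\Big(\prod_{i\in F}M_i\Big)\,\mathbb E_\varphi\Pr\big[\varphi_{F,1}(X')=\varphi_{F,1}(x)\big]=\sum_{x'}P(x')\prod_{i\in F:\,x'_i=x_i}M_i\le\sum_{T\subseteq F}P(x_T)e^{mc(T)} .$$

Every $T\subseteq F$ is a patch, so $c(T)\le H(X_T)$. Jensen's inequality now gives

$$\mathbb E_\varphi\delta_F\le n\log2+\sum_{T\subseteq F}\mathbb E\big[\log P(X_T^{(m)})+mH(X_T)\big]_+=O(\sqrt m),$$

since each bracket is a centered sum of $m$ independent, identically distributed bounded terms.

Fix functions with $\sum_F\delta_F=O(\sqrt m)$. The right side of (7) is at least $\sum_i\log M_i-2\sum_F\delta_F$, and $\log M_i\ge mc_i-\log2$. ∎

### A.5 Proof of optimality in Theorem 3.1

Take a rational optimizer $(a,c,w)$ of (2), with common denominator $M$. Fix an integer $T>n$ and a large prime $p$.

**The source.** Each token is a vector of digits in $\mathbb F_p$, generated in $T$ rounds. In each round, token $i$ receives:

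- $Ma_i$ fresh independent uniform digits;
- for each $N\in\mathcal N$ containing $i$, a further $Mw_{i,N}$ digits, each a linear combination of digits from earlier rounds of the tokens in $N$.

Pad with zeros to $MT$ digits, so that $q=p^{MT}$. We claim that the coefficients can be chosen so that

$$H(X_F)\ge(1-n/T)\,c(F)\log q\qquad\text{for all }F\in\mathcal F.\tag{10}$$

Form a network with a source vertex $\sigma$, a vertex for each token, and a vertex for each pair $(i,N)$. The arc $\sigma\to i$ has capacity $Ma_i$. The arcs $j\to(i,N)$, for $j\in N$, have infinite capacity. The arc $(i,N)\to i$ has capacity $Mw_{i,N}$.

Fix $F$, and consider a finite cut whose sink side contains exactly the tokens $S\supseteq F$. A vertex $(i,N)$ can lie on that side only if $N\subseteq S$. The capacity of the cut is therefore at least $M\operatorname{cut}(S)\ge Mc(F)$. By the integral max-flow theorem, there are $Mc(F)$ simple paths from $\sigma$ to $F$ that together respect the capacities.

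Give each path its own digit slot on every finite arc that it uses. In each of the first $T-n$ rounds, send a fresh digit along each path, copying it to the next token once per round. This choice of coefficients places $(T-n)Mc(F)$ distinct fresh digits in $X_F$.

It follows that some minor of that order, in the matrix taking the fresh digits to $X_F$, is a nonzero polynomial in the coefficients. Choose one such minor for each $F$. Their product is nonzero and has degree bounded independently of $p$. For large $p$, it does not vanish identically on $\mathbb F_p$. Coefficients at which it is nonzero give (10).

**The good program.** Reveal the digits round by round. Within a round, use one stage for the fresh digits and one stage for each $N\in\mathcal N$. In the stage for $N$, the new digits of a token in $N$ are determined by earlier stages in that patch, and other tokens reveal nothing.

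Apply this program to all coordinates of $X^{(m)}$ at once. By (6), only the fresh digits contribute, so any noises that follow it satisfy

$$\limsup A_W(\mathcal N)\le m\log q\sum_ia_i .$$

**The bad program.** By (10) and Lemma A.3, $X^{(m)}$ has a second program for which

$$\liminf A_{W'}(\mathcal F)\ge m(1-n/T)\log q\sum_ic_i-O(\sqrt m).$$

Choose $T$ large and then $m$ large, so that the difference between the two bounds exceeds $\kappa'\log(nq^m)$. Lemma A.2(a) gives part (a), since the labelled alphabet has size $nq^m$. Lemma A.2(b) gives part (b), since the constants in (9) cancel and $J(Z)\le m\log q$. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* (a) By Lemma 2.2,

$$A_W(\mathcal F)\ge\sum_iA_W(i,[n])=H(X).$$

The area depends only on the patch marginals, so the same bound holds with $H(X')$ for any $X'$ having those marginals. This gives $H^-$.

The per-token areas $c_i$ are nonnegative and satisfy $c(F)\le H(X_F)$. Every fractional cover $\lambda$ therefore gives

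$$\sum_ic_i\le\sum_F\lambda_Fc(F)\le\sum_F\lambda_FH(X_F).$$

(b) By linear programming duality, $H^+$ is the maximum of $\sum_ic_i$ over $c\ge0$ with $c(F)\le H(X_F)$ for all patches. Apply Lemmas A.3, A.2(a), and A.1 to a maximizer. Part (a), applied to $X^{(m)}$, gives the matching upper bound.

(c) Define $Q(x)=\prod_iP(x_i\mid x_{E_i\setminus\{i\}})$, where $P$ is the law of $X$. We show by induction on $i=\max F$ that $Q_F=P_F$ for every patch $F$. The set $E_i\setminus\{i\}$ is a patch contained in $[i-1]$, so its marginals agree. The conditional laws of $X_i$ given this set also agree. Hence $Q_{E_i}=P_{E_i}$, and $F\subseteq E_i$.

Consequently,

$$H^-\ge H(Q)=\sum_iH(X_i\mid X_{E_i\setminus\{i\}}).$$

The last sum is the area of the AR order, which is at least $H^-$ by (a).

(d) Apply Lemma A.2(b) to two programs for $X^{(m)}$: the one revealing whole tokens in the order of (c), and the one used in (b). Use (6) with the patches $E_i$ for the first, and (7) for the second. The opposite inequalities follow from (a) and (c) for $X^{(m)}$. Equation (9) converts these into the stated limits. ∎

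*Proof of Theorem 4.2.* The acyclic case is Theorem 4.1(c).

Suppose $\mathcal F$ is not acyclic. Starting from $[n]$, repeatedly delete a token that lies in a unique maximal patch of the remaining set. The procedure stops at a nonempty set $S$, since otherwise the reversed deletion order would show acyclicity. Every token of $S$ then lies in at least two patches that are maximal within $S$.

For each such patch $E$, draw bits $(b_{E,i})_{i\in E}$ uniformly with even parity, independently across $E$. Put $X_i=(b_{E,i})_{E\ni i}$, and make tokens outside $S$ constant. Consider the program that reveals these bits one at a time, and use the patch $E$ for $b_{E,i}$. The bounds in (6) sum to $H(X)$. By Lemma A.2(a), Gaussian embedding noises approach this value.

A masking schedule is described by independent continuous times $T_i$, with token $i$ visible when $t<T_i$. Allowing the patch to depend on these times can only lower the area, so

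$$A_W(\mathcal F)\ge\mathbb E\sum_i\min_{i\in F\in\mathcal F}H\big(X_i\mid X_j:\ j\in F,\ T_j>T_i\big).$$

Fix the order. With unrestricted contexts, the sum equals $H(X)$, and the last token revealed in $S$ costs zero. This token belongs to at least two parity checks, but a single patch contains at most one maximal patch of $S$. At least one of its bits therefore remains uniform given any permitted context. The sum is at least $H(X)+\log2$. ∎

### A.7 Proofs of the remaining results of Section 3

*Proof of Proposition 3.2.* Sufficiency is (1). For necessity, fix distinct $i,j\in T\subseteq[n]$. Let $X_T$ be uniform bits of even parity, and let the other tokens be constant.

Take a program that reveals whole tokens with $i$ last. By (6), the limiting area of each $k\in S$ is at most its entropy given the earlier tokens of $S$. These entropies sum to $H(X_S)$, so (1) forces equality. Thus the area of $k$ in $S$ tends to

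$$\big(\mathbf 1\{k\in T\}-\mathbf 1\{k=i,\ T\subseteq S\}\big)\log2 .$$

By Lemma A.2(b), let $W$ follow this program while $W'$ follows one with $j$ last. The spelling constants cancel, leaving

$$\sum_{S\supseteq T}(\alpha_{i,S}-\alpha_{j,S})=0 .$$

Downward induction over $T\supseteq\{i,j\}$ gives $\alpha_{i,T}=\alpha_{j,T}$. ∎

*Proof of Proposition 3.3.* Put $\gamma=1-(1-(\ell-1)/L)^d$.

For the upper bound, sum the constraints (2) with $F=S$ ranging over all translates of the $L$-box, intersected with the grid. Each token belongs to $L^d$ translates, and each patch of $\mathcal W_\ell$ is contained in at least $(L-\ell+1)^d$ of them. Hence $\sum_i(c_i-a_i)\le\gamma n$.

For the lower bound, assume $\ell\ge2$ and take a prime $p>M$. Let $X$ be uniform over functions $[M]^d\to\mathbb F_p$ annihilated by $\prod_k\nabla_k^{\ell-1}$, where $\nabla_k$ is the finite difference in direction $k$. In raster order, all but $o(n)$ tokens are determined by the $\ell$-box ending at them. The AR area on $\mathcal W_\ell$ is therefore $o(n)\log p$.

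Choose sets $B_1,\dots,B_d$ of $\ell-1$ coordinates each. Let $\Pi_k$ be polynomial interpolation in direction $k$ from the nodes $B_k$. For any function $f$, the function

$$\Big(\mathrm{Id}-\prod_k(\mathrm{Id}-\Pi_k)\Big)f$$

lies in the support of $X$, because each term in its expansion contains some $\Pi_k$. It agrees with $f$ on the set $\{z:z_k\in B_k\text{ for some }k\}$. The values of $X$ on this set are thus independent and uniform.

Given a subset $F$ of an $L$-box, choose the $B_k$ independently and uniformly among the coordinates of that box. Each point of $F$ is covered with probability $\gamma$, so $H(X_F)\ge\gamma|F|\log p$. Hence $H^+\ge\gamma n\log p$ for the family $\mathcal W_L$. Theorem 4.1(b) and (3), applied to $X^{(m)}$, give $\kappa\ge\gamma n-o(n)$. ∎

*Proof of Proposition 3.4.* For the upper bound, sum (2) with $F=S$ ranging over the parts of an optimal partition. Only tokens in a split maximal patch contribute $w$-terms, and each contributes at most one.

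For the lower bound, attach multipliers $\lambda_{F,S}\ge0$ to the cut constraints and regard $\lambda$ as a measure on pairs $(F,S)$. Linear programming duality gives a $\lambda$ with $\lambda\{i\in F\}\ge1$ for all $i$ and $\kappa=\sum_i\varepsilon_i$, where

$$\varepsilon_i=\max\Big(\lambda\{i\in S\}-1,\ \max_{N\ni i}\lambda\{i\in S,\ N\not\subseteq S\}\Big).$$

Draw pairs independently with probabilities proportional to $\lambda$, and assign each token to the first $F$ that contains it. This partitions $[n]$ into members of $\mathcal F$.

A patch $N$ is unsplit if the first $F$ meeting it contains it. Since $\lambda\{F\cap N\neq\emptyset\}\ge1$,

$$\Pr[N\text{ is split}]\le\lambda\{F\cap N\ne\emptyset,\ N\not\subseteq F\}\le\sum_{j\in N}\Big(\lambda\{j\in S,\ N\not\subseteq S\}+\lambda\{j\in S\setminus F\}\Big)\le2\sum_{j\in N}\varepsilon_j .$$

Summing over maximal patches bounds the expected number of splits by $2D\kappa$. ∎

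*Proof of Corollary 3.5.* With the degree and $r$ fixed, $s$ and $D$ are bounded. For any partition, the number of split maximal patches of $\mathcal B_r$ is within constant factors of the number of edges between parts. Members of $\mathcal B_R$ have size bounded in terms of $R$, and a connected set of size at most $R$ belongs to $\mathcal B_R$. The claim follows from Proposition 3.4. ∎

*Proof of Proposition 3.6.* Take $a_i=1/\Lambda$ and $w_{i,N_i}=c_i=1-1/\Lambda$, with all other weights zero. Given $F\in\mathcal F$ and $S\supseteq F$, let $F_0=\{i\in F:N_i\subseteq S\}$. Expansion gives $|S|\ge\Lambda|F_0|$. Therefore

$$\operatorname{cut}(S)\ge|F_0|+(1-1/\Lambda)\,|F\setminus F_0|\ge c(F).$$

The point is feasible for (2) and has value $(1-2/\Lambda)n$. ∎
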